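# A contraction principle for learning to rank: Which scoring classes pay for long document lists?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query-level learning to rank with an arbitrary class of scoring functions and a possibly non-convex loss that is smooth in the $\ell_\infty$ norm. We show that the cost of long document lists is governed by the *online* learnability of the scoring class, even when the data are iid. Our main upper bound is a contraction principle: composing with the loss increases sequential Rademacher complexity by a factor that depends on neither the list length $m$ nor the sample size $n$. Conversely, a polynomial iid rate that is uniform in $m$ forces polynomial online learnability. For every binary scoring class we determine the minimax rate jointly in $n$ and $m$, up to constant factors.

## 1. Introduction

A training set for learning to rank contains $n$ queries, each with a list of $m$ documents. The learner picks a function that scores documents, and a surrogate loss evaluates the $m$ scores jointly. Tewari and Chaudhuri (2015) asked whether generalization must deteriorate as $m$ grows. For linear scoring functions and convex losses, they used online learning and regularization to obtain guarantees free of $m$. For non-convex losses they noted the lack of an $\ell_\infty$ contraction principle and turned to covering numbers. The resulting bounds contain logarithms of $mn$, even for smooth losses, and become vacuous as $m\to\infty$.

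Later general bounds also depend on $m$. Maurer (2016) proved an $\ell_2$ contraction inequality that sums over coordinates. The $\ell_\infty$ inequality of Foster and Rakhlin (2019) loses $\sqrt m$ and logarithmic factors. The bounds of Lei et al. (2019) and Reeve and Kabán (2020) lose powers of $\log(mn)$. The sequential contraction inequality of Rakhlin et al. (2015) sums over coordinates and loses $\log^{3/2}n$. Bounds that stabilize as lists grow are known for particular contrastive losses (Li et al., 2026; Whiteley, 2026), where they use the averaging built into those losses.

We answer the question for smooth losses and arbitrary scoring classes. Our first contribution (Theorem 6) is a contraction principle with no dependence on $m$ and no logarithmic factors. If scores lie in $[-a,a]$ and the loss has Lipschitz constant $G$ and smoothness constant $H$ in $\ell_\infty$, then
$$\mathfrak R_n(\phi\circ\mathcal F)\le \mathfrak R^{\rm seq}_n(\phi\circ\mathcal F)\le (G+CHa)\,\mathfrak R^{\rm seq}_n(\mathcal F).\tag{1}$$
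Here $C$ is an absolute constant, and the right side concerns the scores of *single* documents.

Our second contribution (Theorem 7 and Corollary 8) shows that an online quantity must appear. We characterize the worst-case iid Rademacher complexity over all list lengths, up to logarithms, using the sequential fat-shattering dimension. Our third contribution (Theorem 10) is the exact minimax rate for binary scoring classes, shown in Table 1.

**Table 1.** Minimax excess risk for the worst smooth loss, up to factors depending only on the binary class. Here $k=\min\{n,\lfloor\log_2(m+1)\rfloor\}$.

| Scoring class | Rate at length $m$ | Supremum over $m$ |
|---|---|---|
| Finite Littlestone dimension | $1/\sqrt n$ | $1/\sqrt n$ |
| Finite VC, infinite Littlestone dimension | $\sqrt{k/n}\,/\log(ek)$ | $1/\log(en)$ |
| Infinite VC dimension | $1$ | $1$ |

The upper bounds rest on a dimension-free inequality for smooth functions on $\ell_\infty^m$ (Theorem 3). Proofs omitted from the main text are in the appendix.

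## 2. Preliminaries

Let $\mathcal X$ be a set of query-document pairs and let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[-1,1]$. For a list $X=(x_1,\dots,x_m)$, write $f(X)=(f(x_1),\dots,f(x_m))$. A loss is a map $\phi:\mathbb R^m\times\mathcal Y\to\mathbb R$, where $\mathcal Y$ is any label set, and $\phi\circ\mathcal F=\{(X,y)\mapsto\phi(f(X),y):f\in\mathcal F\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A function $\psi:\mathbb R^m\to\mathbb R$ is *$H$-smooth* if $\|\nabla\psi(s)-\nabla\psi(s')\|_1\le H\|s-s'\|_\infty$ for all $s,s'$. Its Taylor remainder
$$D_\psi(s,u)=\psi(s+u)-\psi(s)-\langle\nabla\psi(s),u\rangle$$
then satisfies $|D_\psi(s,u)|\le H\|u\|_\infty^2/2$. A loss *has constants $(G,H)$* if every $\phi(\cdot,y)$ is $H$-smooth and has $\|\nabla\phi\|_1\le G$ on $[-1,1]^m$. It is *normalized* if it has constants $(1,1)$.

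Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. A *tree* is a sequence $(Z_t)$ in which $Z_t$ is a function of $\sigma_{<t}$. For a real-valued class $\mathcal H$, set
$$\mathfrak R^{\rm seq}_n(\mathcal H)=\sup_{\text{trees}}\ \mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{t=1}^n\sigma_th(Z_t).$$
Restricting to deterministic sequences, which we call the *static* case, gives the worst-case Rademacher complexity $\mathfrak R_n(\mathcal H)$. Empirical risk minimization (ERM) on iid data has expected excess risk at most $2\mathfrak R_n(\phi\circ\mathcal F)$. The minimax average regret of a randomized online learner is at most $2\mathfrak R_n^{\rm seq}(\phi\circ\mathcal F)$ (Rakhlin et al., 2015). We assume the usual regularity conditions for these two facts.

The *sequential fat-shattering dimension* $\mathrm{sfat}_\gamma(\mathcal F)$ is the supremum of the depths $N$ of pairs of trees $(x_t),(c_t)$ with the following property: for every $v\in\{\pm1\}^N$, some $f_v\in\mathcal F$ satisfies
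$$v_t\big(f_v(x_t(v))-c_t(v)\big)\ge\gamma/2\quad\text{for all }t\le N.$$
For $\{0,1\}$-valued classes and $\gamma\le1$, it equals the Littlestone dimension. We write $d_l=\mathrm{sfat}_{2^{-l}}(\mathcal F)$.

Let $L_\phi(f)=\mathbb E\,\phi(f(X),y)$. With suprema over normalized losses on lists of length $m$, define
$$\rho_{n,m}=\sup_\phi\mathfrak R_n(\phi\circ\mathcal F),\qquad \mathcal E_{n,m}=\sup_\phi\ \inf_{\hat f}\ \sup_{\text{distributions}}\Big(\mathbb E L_\phi(\hat f)-\inf_{f\in\mathcal F}L_\phi(f)\Big).$$
The learner $\hat f$ sees $n$ iid examples and need not output a member of $\mathcal F$. By the guarantee for ERM, $\mathcal E_{n,m}\le2\rho_{n,m}$.

## 3. Application to Specific Losses and Scoring Classes

### 3.1 Application to ListNet

The top-one ListNet loss has $G\le2$ and $H\le2$ (Tewari and Chaudhuri, 2015). Linear scoring functions with $\|w\|_2\le W_2$ and $\|x\|_2\le R_X$ have $\mathfrak R_n^{\rm seq}\le a/\sqrt n$, where $a=W_2R_X$. So (1) gives uniform convergence at rate
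$$C(a+a^2)/\sqrt n$$
for every list length and feature dimension. With $\|w\|_1\le W_1$ and $\|x\|_\infty\le\bar R_X$ in $\mathbb R^d$, the same holds with $a=W_1\bar R_X$ and an extra factor $\sqrt{\log(2d)}$. The term $a^2$ replaces the logarithms of $m$ and $n$ in the earlier bounds, which can still be smaller when $a$ is large.

### 3.2 Application to Smoothed DCG@1

Up to sign, this non-convex surrogate is $\sum_j g_jp_j$, where the gains $g_j$ lie in $[0,\Gamma]$ and $p$ is the softmax of $s/\tau$. Its first two derivatives in directions $u,v$ are
$$\tau^{-1}\mathbb E_p[\bar g\bar u]\quad\text{and}\quad\tau^{-2}\mathbb E_p[\bar g\bar u\bar v],$$
where a bar denotes centering under $p$. Hence $G\le\Gamma/\tau$ and $H\le\Gamma/\tau^2$. For the Euclidean linear class, both the excess risk of ERM and the minimax average regret are at most $C\Gamma(a/\tau+a^2/\tau^2)/\sqrt n$.

### 3.3 Application to decision stumps

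Thresholds on one real feature have VC dimension one and infinite Littlestone dimension. By Theorem 10, the sample size needed for excess risk $\epsilon$, for all normalized losses and all list lengths, is $\exp(\Theta(1/\epsilon))$. The lower bound also applies to any class of tree ensembles that contains these thresholds.

## 4. Can a Smooth Loss Detect Sparse Noise?

Call a random vector $U$ *$\eta$-sparse* if $\mathbb P(U_j\ne0)\le\eta$ for every $j$. Its coordinates may be arbitrarily dependent, and $\|U\|_\infty$ may equal $1$ almost surely. We show that such a perturbation still has little effect on a smooth function.

We start with a single random coordinate. This lemma is a probabilistic version of arguments of Wells (1969) and Hájek (1998) for smooth functions on $c_0$.

**Lemma 1.** *Let $T\ge1$ be an integer and $K=4^T$. If $\psi$ is $1$-smooth on $\mathbb R^K$ and $I$ is uniform on $[K]$, then $|\mathbb E D_\psi(0,e_I)|\le2/T$.*

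**Theorem 2.** *If $\psi$ is $H$-smooth and $U\in[-a,a]^m$ is $\eta$-sparse with $0<\eta<1$, then for every $s$,*
$$\mathbb E|D_\psi(s,U)|\le\frac{240\,Ha^2}{\log_2(1/\eta)}.$$

The proof hides $U$ among independent copies and reaches it in three steps of half the size. Since the remainder scales quadratically, each step costs a quarter as much.

*Proof.* Let $\Delta(t)\le1/2$ be the supremum of $|\mathbb E D_\psi(0,U)|$ over all $m$, all $1$-smooth $\psi$, and all $2^{-t}$-sparse $U\in[0,1]^m$. We first show that $\Delta(t)\le30/t$. This is clear for $t\le8$.

Let $t>8$, $T=\lfloor t/8\rfloor\ge t/16$ and $K=4^T\le2^{t/4}$. Subtracting an affine function, assume $\psi(0)=0$ and $\nabla\psi(0)=0$. Draw independent copies $U^1,\dots,U^K$ and an independent uniform index $I$. Call a coordinate *shared* if at least two copies are nonzero there. Let $v^k$ be $U^k$ with the shared coordinates set to zero. The $v^k$ have disjoint supports. Put
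$$A=\tfrac12\Big(\sum_kv^k+\mathbf 1_{\rm shared}\Big),\qquad B=\tfrac12v^I,\qquad N=A+B-U^I.$$

First, $A\in[0,1/2]^m$ is $2^{-3t/4}$-sparse. Therefore $|\mathbb E\psi(A)|\le\Delta(3t/4)/4$.

Second, given the copies, the map $\lambda\mapsto\psi(A+\frac12\sum_k\lambda_kv^k)$ is $\frac14$-smooth on $\mathbb R^K$. Its gradient at zero has $\ell_1$ norm at most $1/4$. Lemma 1 gives
$$|\mathbb E\psi(A+B)-\mathbb E\psi(A)|\le\frac1{2T}+\frac1{4K}.$$

Third, condition on $(I,U^I)$. If $U^I_j>0$, then $N_j\in\{0,\frac12-U^I_j\}$. If $U_j^I=0$, then $N_j\in[0,\frac12]$. In both cases $N_j\ne0$ requires another copy to be nonzero at $j$. So, after a fixed reflection of coordinates, $N$ is a $2^{-3t/4}$-sparse vector in $[0,1/2]^m$. Since $\|\nabla\psi(U^I)\|_1\le1$,
$$|\mathbb E\psi(A+B)-\mathbb E\psi(U^I)|\le\tfrac14\Delta(3t/4)+\tfrac12\,2^{-3t/4}.$$

Adding the three estimates gives
$$\Delta(t)\le\tfrac12\Delta(3t/4)+10/t.$$
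Induction over the ranges $t\le8(4/3)^i$ yields $\Delta(t)\le30/t$.

For signed $U$, apply this to $(U^+,U^-)/a$ and the $4Ha^2$-smooth function $(u,v)\mapsto\psi(s+au-av)$. To move the absolute value inside the expectation, apply the result separately to $U\mathbf 1\{D_\psi(s,U)>0\}$ and $U\mathbf 1\{D_\psi(s,U)<0\}$. ∎

The dependence on $\eta$ is optimal. To see this, take $U=e_I$ and $\psi(s)=\beta^{-2}\log\sum_{j\le K}e^{\beta s_j}$ with $\beta=2\log K$ and $K\ge4$.

For real-valued scores we need to treat all amplitudes at once. Call a real random variable $Y$ *$\nu$-subgaussian* if $\mathbb E e^{Y^2/\nu^2}\le2$. It need not be centered.

**Theorem 3.** *Let $\psi$ be $H$-smooth and let each coordinate of $U\in[-a,a]^m$ be $\nu$-subgaussian. Then for every $s$,*
$$\big(\mathbb E D_\psi(s,U)^2\big)^{1/2}\le CH\nu^2\log(2+a/\nu),$$
$$\big(\mathbb E\|\nabla\psi(s+U)-\nabla\psi(s)\|_1^2\big)^{1/2}\le CH\nu\log(2+a/\nu).$$

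Bounding the remainder through $\|U\|_\infty^2$ would give $H\nu^2\log(2m)$. For quadratic $\psi$, Grothendieck's inequality removes the factor $\log(2m)$, so Theorem 3 can be read as a nonlinear analogue. A related qualitative result is the smooth Dunford–Pettis property of Choi et al. (2013).

## 5. A Contraction Principle for Non-convex Losses

We will expand the loss around increasingly accurate guesses of the function that maximizes the Rademacher sum. The next lemma shows that such guesses require little information. Its potential comes from Littlestone's (1988) algorithm and the real-valued form of Rakhlin et al. (2015). A similar descent produces the "good sets" of Malliaris and Shelah (2014). We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 4.** *Let $f\in\mathcal F$ be a function of $\sigma_1,\dots,\sigma_n$. Fix $k\ge0$ with $\Phi_k:=\sum_{l=0}^k4^{k-l}d_l<\infty$. There are finite-valued random variables $J_1,\dots,J_n$ and functions $c_t:\mathcal X\to[-1,1]$, determined by $(\sigma_{<t},J_{\le t})$, such that:*

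1. *$\sum_t\mathrm{Ent}(J_t\mid\sigma_{<t},J_{<t})\le2\Phi_k$;*
2. *given $(\sigma_{<t},J_{\le t})$, the variable $f(x)-c_t(x)$ is $2^{2-k}$-subgaussian for every $x$.*

*Proof.* For nonempty $S\subseteq\mathcal F$, set $\Phi(S)=\sum_{l\le k}4^{k-l}\mathrm{sfat}_{2^{-l}}(S)$. This is nonnegative and monotone in $S$.

An observer sees the signs in order and may ask questions about $f$ before each one. Let $S$ be the finite support of the observer's current conditional law of $f$. Suppose some nonempty $S'\subset S$ has $w:=\Phi(S)-\Phi(S')\ge1$ and conditional probability $p\ge e^{-w}$. The observer then picks such a set by a fixed rule and asks whether $f\in S'$. This is repeated until no such set exists. The process stops because each answer shrinks $S$. Let $J_t$ record the answers obtained just before $\sigma_t$.

Each answer has conditional entropy at most $p(1+\log(1/p))\le2pw$, and it lowers $\Phi(S)$ by at least $pw$ in expectation. Since $\Phi(S)$ never increases, the chain rule gives the first claim.

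When the questions stop, let $c_t(x)$ be a conditional median of $f(x)$. Fix $x$ and $l\le k$, and consider
$$S^-=\{h\in S:h(x)\le c_t(x)\},\qquad S^+=\{h\in S:h(x)\ge c_t(x)+2^{-l}\}.$$
Suppose $S^+$ is nonempty. One of the two sets has smaller $\mathrm{sfat}_{2^{-l}}$ than $S$, since otherwise their trees could be joined under the root $x$. As no question is available, that set has probability less than $\exp(-4^{k-l})<1/2$. It must therefore be $S^+$. The lower tail is symmetric, so
$$\mathbb P\big(|f(x)-c_t(x)|\ge2^{-l}\ \big|\ \sigma_{<t},J_{\le t}\big)\le2\exp(-4^{k-l})\qquad(0\le l\le k).$$
Since $|f-c_t|\le2$, the tail at every $u>0$ is at most $2\exp(-4^{k-1}u^2)$. Integrating gives the second claim. ∎

The linear terms of the expansions are handled by the following lemma. The symbol $\mathfrak R^\bullet_n$ stands for either $\mathfrak R_n$ or $\mathfrak R_n^{\rm seq}$.

**Lemma 5.** *Let $\xi_t\in[-1,1]$ be martingale differences for a finite filtration $(\mathcal G_t)$. Let the lists $X_t$ and vectors $g_t$ be $\mathcal G_{t-1}$-measurable in the sequential case, and $\mathcal G_0$-measurable in the static case. Suppose $\|g_t\|_1\le1$ and $\frac1n\sum_t\mathbb E\|g_t\|_1^2\le\tau^2$. Then*
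$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\xi_t\langle g_t,f(X_t)\rangle\le\min\{1,7\sqrt\tau\}\,\mathfrak R^\bullet_n(\mathcal F).$$
*Moreover, $\gamma\sqrt{\min\{\mathrm{sfat}_\gamma(\mathcal F),n\}/n}\le4\mathfrak R_n^{\rm seq}(\mathcal F)$ for all $\gamma>0$.*

We can now prove the main upper bound. Chaining with information in place of covering numbers follows Asadi et al. (2018). Here the objects being chained are Taylor polynomials.

**Theorem 6.** *Let $\phi$ have constants $(G,H)$. For every $n$ and $m$, in both the static and the sequential case,*
$$\mathfrak R_n^\bullet(\phi\circ\mathcal F)\le(G+CH)\,\mathfrak R_n^\bullet(\mathcal F)+CH\sum_{l\ge0}\frac{l+1}{4^l}\sqrt{\frac{\min\{d_l,n\}}n}.\tag{2}$$
*In particular, $\mathfrak R_n^{\rm seq}(\phi\circ\mathcal F)\le(G+CH)\,\mathfrak R_n^{\rm seq}(\mathcal F)$.*

*Proof.* Fix a tree $(X_t,y_t)$, deterministic in the static case, and write $\phi_t=\phi(\cdot,y_t)$. It suffices to bound $\frac1n\mathbb E\sum_t\sigma_t\phi_t(f(X_t))$ for an arbitrary $f\in\mathcal F$ depending on the signs.

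Let $K\ge-1$ be the largest index with $d_K\le n$, taking $K=-1$ if there is none. If all $d_l\le n$, take any $K$ and let it tend to infinity at the end. For each $0\le k\le K$, Lemma 4 supplies $J_t^k$ and $c_t^k$. In the static case we keep only $J_1^k$ and use the center $c_1^k$ in every round. At level $-1$ we use the center $0$ and no information. Put
$$s_t^k=c_t^k(X_t),\qquad T_t^k=\phi_t(s_t^k)+\langle\nabla\phi_t(s_t^k),f(X_t)-s_t^k\rangle.$$

Condition on $(\sigma_{<t},J^k_{\le t})$, or only on $J_1^k$ in the static case. This fixes $\phi_t$, $X_t$ and $s_t^k$, so Theorem 3 applies to $U=f(X_t)-s_t^k$. It gives
$$\big(\mathbb E(\phi_t(f(X_t))-T_t^k)^2\big)^{1/2}\le CH(k+2)4^{-k},\tag{3}$$
$$\big(\mathbb E\|\nabla\phi_t(f(X_t))-\nabla\phi_t(s^k_t)\|_1^2\big)^{1/2}\le CH(k+2)2^{-k}.\tag{4}$$
For $k=-1$, both follow directly from smoothness. Now decompose
$$\phi_t(f(X_t))=T_t^{-1}+\sum_{k=0}^K(T_t^k-T_t^{k-1})+\big(\phi_t(f(X_t))-T_t^K\big).$$
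By Lemma 5, the first term contributes at most $G\,\mathfrak R_n^\bullet(\mathcal F)$. By (3), the last contributes at most $CH(K+2)4^{-K}$. This is covered by the term $l=K+1$ in (2) if $d_{K+1}>n$, and it vanishes as $K\to\infty$ otherwise.

Fix $k$ and let $z_t=T_t^k-T_t^{k-1}$. Let $\mathcal G_{t-1}$ be generated by $\sigma_{<t}$, $J^k_{\le t}$ and $J^{k-1}_{\le t}$, and set $b_t=\mathbb E[\sigma_t\mid\mathcal G_{t-1}]$. By the chain rule, and because conditioning reduces entropy,
$$n\log2\le2\Phi_k+2\Phi_{k-1}+\sum_t\mathrm{Ent}(\sigma_t\mid\mathcal G_{t-1})\le4\Phi_k+n\log2-\tfrac12\sum_t\mathbb E b_t^2,$$
where $\Phi_{-1}=0$. Hence $\sum_t\mathbb Eb_t^2\le8\Phi_k$. Cauchy–Schwarz and (3) give
$$\frac1n\mathbb E\sum_tb_tz_t\le CH(k+1)4^{-k}\sqrt{\Phi_k/n}.\tag{5}$$

It remains to bound the sum with weights $\sigma_t-b_t$, which are martingale differences. We have $z_t=\alpha_t+\langle g_t,f(X_t)\rangle$, where $\alpha_t$ and $g_t=\nabla\phi_t(s_t^k)-\nabla\phi_t(s_t^{k-1})$ are $\mathcal G_{t-1}$-measurable. In the static case they are $\mathcal G_0$-measurable. The $\alpha_t$ contribute zero in expectation, and $\|g_t\|_1\le2H$. Lemma 5 and (4) therefore give
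$$\frac1n\mathbb E\sum_t(\sigma_t-b_t)z_t\le CH\sqrt{(k+1)2^{-k}}\ \mathfrak R^\bullet_n(\mathcal F).\tag{6}$$

The bounds (6) sum to $CH\,\mathfrak R_n^\bullet(\mathcal F)$. To sum (5), use $\sqrt{\Phi_k}\le\sum_{l\le k}2^{k-l}\sqrt{d_l}$, which gives
$$\sum_{k=0}^K(k+1)4^{-k}\sqrt{\Phi_k}\le4\sum_{l=0}^K(l+1)4^{-l}\sqrt{d_l}.$$
This proves (2). By the last claim of Lemma 5, the series in (2) is at most $16\,\mathfrak R_n^{\rm seq}(\mathcal F)$. ∎

Applying the theorem to $\mathcal F/a$ and $\phi(a\,\cdot,y)$ gives (1).

Smoothness cannot simply be dropped. Any infinite binary class contains $2^n$ functions $f_v$, $v\in\{\pm1\}^n$, that are distinct on some finite list $X$. The assignment $\phi(f_v(X),t)=v_t/2$ extends to a loss that is $1$-Lipschitz in $\ell_\infty$, and this loss has $\mathfrak R_n(\phi\circ\mathcal F)\ge1/2$.

## 6. Batch to Online Conversion

A single list can hold an entire shattered tree, and a smooth loss can follow a path through it. As a result, an iid guarantee for long lists bounds the online complexity of $\mathcal F$.

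**Theorem 7.** *Let $0<\gamma\le1$, let $1\le N\le\min\{\mathrm{sfat}_\gamma(\mathcal F),n\}$ be an integer, and let $m\ge2^N-1$. Then*
$$\mathcal E_{n,m}\ge\frac{\gamma^2}{720\log(eN)}\sqrt{\frac Nn}.$$

*Proof.* Every query has the same list. It has one position for each node of a shattered tree of depth $N$, and any remaining positions are ignored. For a path $v$, let $s_{v,t}$ be the score at its $t$-th node. With $\beta=4\log(eN)/\gamma$, define the soft minimum
$$q_v(s)=-\frac1\beta\log\sum_{t=1}^N\exp\big(-\beta v_t(s_{v,t}-c_t(v))\big).$$
This function is concave, $1$-Lipschitz and $\beta$-smooth. At the score vector of $f_v$ it is at least $\gamma/4$. The open convex sets $\{q_v>0\}$ are disjoint, because two paths impose opposite strict inequalities at the node where they part.

Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $|\chi'|\le3/2$ and $\chi'$ is $6$-Lipschitz. So $B_v=\chi(4q_v/\gamma)$ is $(6/\gamma)$-Lipschitz, with smoothness constant at most
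$$96/\gamma^2+6\beta/\gamma\le1/\kappa,\qquad\text{where }\kappa=\frac{\gamma^2}{120\log(eN)}.$$
Set $w_i=\sum_vv_iB_v\in[-1,1]$. Along any segment, the gradient of $w_i$ is continuous and agrees piecewise with $0$ or a single $\pm\nabla B_v$. Thus $w_i$ obeys the same Lipschitz and smoothness bounds. For labels $(i,b)\in[N]\times\{\pm1\}$, the loss
$$\phi(s,(i,b))=\kappa\,(1-b\,w_i(s))$$
is therefore nonnegative and normalized.

We finish with Assouad's argument. Let $\delta=\frac13\sqrt{N/n}$. For $\theta\in\{\pm1\}^N$, draw $i$ uniformly and draw $b$ with conditional mean $\delta\theta_i$. The function $f_\theta$ has $w=\theta$, so any score vector $s$ has excess risk
$$\frac{\kappa\delta}N\sum_i(1-\theta_iw_i(s)).$$
Flipping one $\theta_i$ changes the law of the sample by at most $3n\delta^2/N=1/3$ in KL divergence. By Pinsker's inequality, the change in total variation is less than $1/2$. For uniform $\theta$, every learner thus has $\mathbb E\,\theta_iw_i(\hat s)\le1/2$, and expected excess risk at least $\kappa\delta/2$. ∎

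Theorems 6 and 7 match up to logarithms. Define
$$\Lambda_n=\sup_{0<\gamma\le1}\gamma^2\sqrt{\min\{\mathrm{sfat}_\gamma(\mathcal F),n\}/n}.$$

**Corollary 8.** *For every class $\mathcal F$ with at least two members,*
$$c\Big(\mathfrak R_n(\mathcal F)+\frac{\Lambda_n}{\log(en)}\Big)\le\sup_m\rho_{n,m}\le C\Big(\mathfrak R_n(\mathcal F)+\Lambda_n\log^2\frac e{\Lambda_n}\Big).$$
*Moreover, the following are equivalent:*

1. *$\sup_m\mathcal E_{n,m}=O(n^{-\alpha})$ for some $\alpha>0$;*
2. *$\mathrm{sfat}_\gamma(\mathcal F)=O(\gamma^{-p})$ for some $p>0$;*
3. *$\mathfrak R_n^{\rm seq}(\phi\circ\mathcal F)=O(n^{-\beta})$ for some $\beta>0$, uniformly over $m$ and normalized $\phi$.*

*Proof.* The lower bound follows from Theorem 7 and from the loss $\phi(s,y)=s$ with $m=1$. For the upper bound, the series in (2) is at most $\sum_l(l+1)\min\{4^{-l},\Lambda_n\}$.

Assume statement 1. Theorem 7 with $n=N$ gives $\gamma^2=O(N^{-\alpha}\log(eN))$ whenever $1\le N\le\mathrm{sfat}_\gamma(\mathcal F)$. This implies statement 2.

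Assume statement 2. Write $f=c_t+(f-c_t)$ as in Lemma 4, and bound the conditional means $b_t$ as in the proof of Theorem 6. This gives $\mathfrak R_n^{\rm seq}(\mathcal F)\le C2^{-k}+C\sqrt{\Phi_k/n}$ for every $k$. Optimizing $k$ gives a polynomial rate, and Theorem 6 yields statement 3.

Statement 3 implies statement 1 by the guarantee for ERM. ∎

For example, suppose $\mathfrak R_n(\mathcal F)\asymp n^{-1/2}$ and $\mathrm{sfat}_\gamma(\mathcal F)\asymp\gamma^{-p}$. If $p<4$, then (2) shows that long lists cost only a constant factor. If $p\ge4$, the minimax rate over all list lengths is $n^{-2/p}$ up to logarithms.

## 7. Exact Rates for Binary Scoring Classes

For classes of infinite Littlestone dimension, we match Theorem 7 with a covering bound. Fix any $n$ examples, and let $\mathcal N_2(\epsilon)$ be the covering number of $\phi\circ\mathcal F$ in their empirical $L_2$ metric.

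**Proposition 9.** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le V<\infty$, and let $\phi$ be normalized. There is an absolute constant $C_0$ such that, for $0<\epsilon<1$,*
$$\log\mathcal N_2(\epsilon)\le V\min\big\{e^{C_0/\epsilon},\ C_0\log(2m/\epsilon)\big\}.$$

**Theorem 10.** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have at least two members, and let $k=\min\{n,\lfloor\log_2(m+1)\rfloor\}$. For all $n,m\ge1$, with implied constants depending only on $\mathcal F$,*
$$\mathcal E_{n,m}\asymp\rho_{n,m}\asymp\begin{cases}1/\sqrt n&\text{if the Littlestone dimension is finite},\\[1mm] \dfrac{\sqrt{k/n}}{\log(ek)}&\text{if it is infinite and the VC dimension is finite},\\[3mm] 1&\text{if the VC dimension is infinite}.\end{cases}$$

*Proof.* We bound $\mathcal E_{n,m}$ from below and $\rho_{n,m}$ from above.

In the first case, the lower bound is Theorem 7 with $N=\gamma=1$. The upper bound follows from (2) and the standard estimate $\mathfrak R_n(\mathcal F)\le C\sqrt{V/n}$. Both $V$ and all $d_l$ are at most the Littlestone dimension.

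In the second case, the lower bound is Theorem 7 with $N=k$ and $\gamma=1$. For the upper bound, note that the loss class has diameter at most $1$. Put $\epsilon_0=\min\{1,2C_0/\log(ek)\}$. Proposition 9 gives $\log\mathcal N_2(\epsilon)\le V\sqrt{ek}$ for $\epsilon\ge\epsilon_0$. If $k=n$, Massart's finite class lemma gives
$$\mathfrak R_n(\phi\circ\mathcal F)\le\epsilon_0+\sqrt{2V\sqrt{en}/n}\le C\sqrt V/\log(en).$$
If $k<n$, then $\log(2m)\le Ck$, and Dudley's entropy integral gives
$$\mathfrak R_n(\phi\circ\mathcal F)\le C\sqrt{\frac Vn}\Big(\int_0^{\epsilon_0}\sqrt{k+\log(1/\epsilon)}\,d\epsilon+k^{1/4}\Big)\le\frac{C\sqrt{Vk/n}}{\log(ek)}.$$

In the third case, $\rho_{n,m}\le1$. For the lower bound, use the loss of Theorem 7 with $N=\gamma=1$ and $c_1=1/2$, which reads only the first document. Draw that document uniformly from $2n$ shattered points, whose labels $b$ are fixed uniformly at random in advance. Some member of $\mathcal F$ has zero loss. Every learner has expected loss $\kappa=1/120$ on each unseen point, and at least half the points are unseen. ∎

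## 8. Conclusion

For smooth ranking losses, the effect of list length is determined by the scoring class. Sequential Rademacher complexity passes through the loss at a constant cost. A polynomial iid rate holds uniformly over list lengths exactly when the class is online learnable at a polynomial rate.

Our lower bounds use a specially constructed non-convex loss, so they do not show that a particular surrogate such as ListNet degrades on decision stumps. For real-valued classes, the logarithmic gap in Corollary 8 remains open.

## Appendix A. Proof of Lemma 1

Assume $\psi(0)=0$ and $\nabla\psi(0)=0$, so that $|\psi|\le1/2$ on $[-1,1]^K$. Let $\xi$ be the average of $T$ independent uniform sign vectors. Add its summands one at a time. Each has mean zero and norm $1/T$, so each changes the expected value of $\psi$ by at most $1/(2T^2)$. Hence $|\mathbb E\psi(\xi)|\le1/(2T)$.

Let $\xi'$ be $\xi$ with coordinate $I$ replaced by $1$. The same argument, started at $e_I$ and run on the other coordinates, gives $|\mathbb E\psi(\xi')-\mathbb E\psi(e_I)|\le1/(2T)$.

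The law of $\xi'$ has density $(2^T/K)\,\#\{j:\xi_j=1\}$ with respect to the law of $\xi$. This density has mean $1$ and variance at most $2^T/K=2^{-T}$. By Cauchy–Schwarz,
$$|\mathbb E\psi(\xi')-\mathbb E\psi(\xi)|\le\tfrac12\,2^{-T/2}\le1/T.$$
Adding the three estimates proves the lemma. ∎

## Appendix B. Proof of Theorem 3

Take $H=1$. We remove one dyadic range of amplitudes at a time, at constant cost for each.

**Induction on the amplitude.** Put $\eta_r=2^{-4^{r+2}}$. Let $\mathcal U_l$ be the family of random vectors with
$$\|U\|_\infty\le2^l,\qquad\mathbb P(|U_j|>2^{r-1})\le\eta_r+2\eta_l\quad\text{for all }j\text{ and }1\le r\le l.$$
Let $M_l$ be the supremum of $|\mathbb E\psi(U)-\psi(\mathbb EU)|$ over $U\in\mathcal U_l$ and $1$-smooth $\psi$. Smoothness gives $M_0\le2$. We claim that $M_l\le M_{l-1}+C$.

Fix $l\ge1$ and $U\in\mathcal U_l$, and assume $\nabla\psi(0)=0$. Write $b=2^l$ and $\eta=\eta_{l-1}=2^{-4b^2}$, so that $\eta_l=\eta^4$. If $\|s\|_\infty\le b$ and $N\in[-2b,2b]^m$ is $5\eta$-sparse, Theorem 2 gives
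$$\mathbb E|\psi(s+N)-\psi(s)|\le\frac{960\,b^2}{\log_2(1/(5\eta))}+10b^2\eta\le C.\tag{7}$$

Draw $K=\eta^{-3}$ independent copies $U^1,\dots,U^K$ and an independent uniform index $I$. Let $E$ be the set of coordinates $j$ at which at least one of the following holds:

- some copy has $|U_j^k|>b/2$;
- the empirical distribution function of $(U_j^k)_k$ differs somewhere from that of $U_j$ by more than $\eta/2$.

Let $A_j=U_j^k$ for the first $k$ with $|U_j^k|>b/2$, and let $A_j=0$ if there is no such $k$. Let $B_j=U_j^I\mathbf 1\{j\notin E\}$, and let $\bar B$ be the mean of $B$ given the copies. We make three comparisons.

*From $U^I$ to $A+B$.* Condition on $(I,U^I)$ and fix $j$. The probability that another copy exceeds $b/2$ in absolute value is at most $3K\eta^4=3\eta$. A deviation of the empirical distribution function by more than $\eta/2$ requires a deviation by more than $\eta/4$ among the other $K-1$ copies. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a deviation exceeding $u$ among $q$ samples by $2e^{-2qu^2}$. Here this is at most $2e^{-1/(16\eta)}\le\eta$.

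If neither event occurs, then $A_j+B_j=U_j^I$. So $A+B-U^I$ is conditionally $4\eta$-sparse, and (7) gives
$$|\mathbb E\psi(A+B)-\mathbb E\psi(U)|\le C.$$
The same estimates show that $\mathbb P(j\in E)\le4\eta+3\eta^4\le5\eta$.

*From $A+B$ to $A+\bar B$.* Condition on the copies, which fixes $A$. We have $\|B\|_\infty\le2^{l-1}$. For $r<l$, the conditional probability that $|B_j|>2^{r-1}$ is at most $\eta_r+2\eta^4+\eta\le\eta_r+2\eta_{l-1}$. So conditionally $B\in\mathcal U_{l-1}$, and
$$|\mathbb E\psi(A+B)-\mathbb E\psi(A+\bar B)|\le M_{l-1}.$$

*From $A+\bar B$ to $\mathbb EU$.* Outside $E$ we have $A_j=0$ and $|\bar B_j-\mathbb EU_j|\le b\eta$. On $E$ we have $\bar B_j=0$. Thus $A+\bar B$ is within $b\eta$ in $\ell_\infty$ of $\mathbb EU+(A-\mathbb EU)\mathbf 1_E$. Both points lie in $[-b,b]^m$, where $\psi$ is $b$-Lipschitz. The vector $(A-\mathbb EU)\mathbf 1_E$ is $5\eta$-sparse, so (7) gives
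$$|\mathbb E\psi(A+\bar B)-\psi(\mathbb EU)|\le b^2\eta+C\le C.$$

This proves the claim, and hence $M_l\le C(l+1)$.

**The mean of the remainder.** By rescaling, assume $\nu=1/8$. Markov's inequality gives $\mathbb P(|U_j|>2^{r-1})\le2\exp(-4^{r+2})\le\eta_r$. So $U\in\mathcal U_l$ for $l=\max\{0,\lceil\log_2a\rceil\}$. Also $\|\mathbb EU\|_\infty\le\nu$, so $|D_\psi(s,\mathbb EU)|\le\nu^2/2$. Undoing the rescaling,
$$|\mathbb ED_\psi(s,U)|\le Q:=C\nu^2\log(2+a/\nu).\tag{8}$$

**The second moment.** Condition on an event of probability $p>0$. By Jensen's inequality, each $U_j$ is then $\nu\sqrt{\log_2(2/p)}$-subgaussian. By (8), the conditional mean of $D_\psi(s,U)$ is at most $Q\log_2(2/p)$ in absolute value. Apply this to the events $\{D_\psi(s,U)>u\}$ and $\{D_\psi(s,U)<-u\}$. We obtain $\mathbb P(|D_\psi(s,U)|>u)\le4\cdot2^{-u/Q}$, which proves the first inequality.

**The gradient.** Let $z$ be the sign vector of $\nabla\psi(s+U)-\nabla\psi(s)$. Then
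$$\nu\|\nabla\psi(s+U)-\nabla\psi(s)\|_1=D_\psi(s,U+\nu z)-D_\psi(s,U)-D_\psi(s+U,\nu z).$$
The last term is at most $\nu^2/2$ in absolute value. The coordinates of $U+\nu z$ are $3\nu$-subgaussian and bounded by $a+\nu$. The first inequality therefore bounds the other two terms, and the second inequality follows. ∎

## Appendix C. Proof of Lemma 5

Write $r(q)=q\,\mathfrak R_q^\bullet(\mathcal F)$. By Jensen's inequality, $r$ is nondecreasing.

**Repetition.** We use the block construction of Ben-David et al. (2009). Given a tree of depth $q\le n$, repeat each document $\lfloor n/q\rfloor$ times. Branch on the sign of the block sum, breaking ties by the first sign in the block. The branching signs are uniform and independent of the absolute block sums. By Khintchine's inequality, each absolute block sum has mean at least $\sqrt{\lfloor n/q\rfloor/2}\ge\frac12\sqrt{n/q}$. Static sequences remain static under this construction. In both cases Jensen's inequality gives
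$$r(q)\le2\sqrt{q/n}\ r(n).\tag{9}$$
In the sequential case, a shattered tree gives $r(q)\ge q\gamma/2$ for $q\le\mathrm{sfat}_\gamma(\mathcal F)$. Together with (9), this proves the last claim of the lemma.

**Comparison with signs.** Suppose that at most $q$ of the $g_t$ are nonzero on every path. We claim that
$$\mathbb E\sup_f\sum_t\xi_t\langle g_t,f(X_t)\rangle\le r(q).\tag{10}$$
We use two elementary facts. Replacing a centered variable in $[-1,1]$ by a uniform sign can only increase the expectation of a convex function. An even convex function on the $\ell_1$ unit ball is maximized at a coordinate vector.

In the static case, condition on $\mathcal G_0$. Replace $\xi_n,\dots,\xi_1$ in turn by fresh signs, and then replace each nonzero $g_t$ by a coordinate vector. This gives (10).

In the sequential case, define for bounded $h:\mathcal F\to\mathbb R$
$$W_0(h)=\sup_fh(f),\qquad W_i(h)=\sup_x\mathbb E_\sigma W_{i-1}\big(f\mapsto h(f)+\sigma f(x)\big).$$
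These functionals are convex, $W_i\ge W_0$, and $W_q(0)=r(q)$. Let $h_t$ be the partial sum in (10), and let $q_t=q-\#\{u\le t:g_u\ne0\}$. The two facts show that $W_{q_t}(h_t)$ is a supermartingale, which gives (10).

**Small weights.** Taking $q=n$ in (10) gives the bound with factor $1$. Now let $0<\tau\le1$. By (10) and scaling, the rounds with $\|g_t\|_1\le\sqrt\tau$ contribute at most $\sqrt\tau\,r(n)$. By Markov's inequality, the expected number of other rounds is at most $\tau n$.

Group those other rounds into consecutive blocks of $q=\max\{1,\lfloor\tau n\rfloor\}$ rounds, the last possibly incomplete. The start of a block is predictable. Applying (10) conditionally, their total contribution is at most $r(q)$ times the expected number of blocks.

If $\tau n\ge1$, that expected number is at most $3$, and (9) bounds the contribution by $6\sqrt\tau\,r(n)$. If $\tau n<1$, the contribution is at most $\tau n\,r(1)\le2\sqrt\tau\,r(n)$. In both cases the total is at most $7\sqrt\tau\,r(n)$. ∎

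## Appendix D. Proof of Proposition 9

We use Haussler's (1995) packing bound in the following form. For every probability measure $\mu$ and $0<\delta\le1$, the class $\mathcal F$ can be partitioned into at most $(2/\delta)^{CV}$ sets, within each of which $\mu\{f\ne f'\}\le\delta$. Let $d(f,g)$ be the empirical $L_2$ distance between the losses of $f$ and $g$. On each example, their losses differ by at most $1$.

For the second bound, take $\mu$ uniform on the $nm$ document positions and $\delta=\epsilon^2/m$. Two functions in the same part differ on at most an $\epsilon^2$ fraction of the lists, so their distance is at most $\epsilon$.

For the first bound, we adapt the argument that converts certificates into decision trees (Blum and Impagliazzo, 1987). See Jain et al. (2020) for a version with weighted certificates.

**Certificates.** Let $\eta=2^{-250/\epsilon}$. Fix a label, write $\psi=\phi(\cdot,y)$, and fix $s\in\{0,1\}^m$. Call $B\subseteq[m]$ *sensitive* if flipping the bits of $s$ in $B$ changes $\psi$ by more than $\epsilon$. By Theorem 2, the mean absolute change under any $\eta$-sparse random flip is at most $240\epsilon/250+\eta\le\epsilon$. So every distribution on sensitive sets includes some coordinate with probability greater than $\eta$. By the minimax theorem, there is a probability measure $\mu_s$ on $[m]$ that gives every sensitive set mass greater than $\eta$. If there are no sensitive sets, choose $\mu_s$ arbitrarily.

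Suppose $|\psi(s)-\psi(s')|>2\epsilon$. Define $z_j=s_j$ if $\mu_s(j)\ge\mu_{s'}(j)$, and $z_j=s'_j$ otherwise. Then $z$ is obtained from $s$ or from $s'$ by flipping a sensitive set. Hence
$$\sum_{j:\,s_j\ne s_j'}\min\{\mu_s(j),\mu_{s'}(j)\}>\eta.$$

For $f\in\mathcal F$, average the certificates of its $n$ score vectors to obtain a probability measure $\mu_f$ on the $nm$ positions. Let $R=\lceil1/(\epsilon^2\eta)\rceil$. If $d(f,g)>3\epsilon$, the two losses differ by more than $2\epsilon$ on at least a $5\epsilon^2$ fraction of the examples. Therefore
$$\sum_{u:\,f(u)\ne g(u)}\min\{\mu_f(u),\mu_g(u)\}>2/R.\tag{11}$$

**The cover.** Build a tree of nonempty subsets of $\mathcal F$ with $R$ levels and root $\mathcal F$. At each node, choose a representative $g$ from its set. Its children partition that set into at most $(2R^2)^{CV}$ parts, within each of which $\mu_g\{f\ne f'\}\le R^{-2}$. We claim that the representatives form a $3\epsilon$-cover.

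Fix $f$, let $g_1,\dots,g_R$ be the representatives along its path, and put $\omega_r=\sum_{i\le r}\mu_{g_i}$. The functions $f$ and $g_r$ lie in the same child of every earlier node, so $\omega_{r-1}\{f\ne g_r\}\le1/R$. Consider the potential
$$P_r=\sum_u\min\{\mu_f(u),\omega_r(u)\}\in[0,1].$$
Each summand is nondecreasing in $r$. If $d(f,g_r)>3\epsilon$, then (11) gives
$$P_r-P_{r-1}\ge\sum_{u:\,f(u)\ne g_r(u)}\big(\min\{\mu_f(u),\mu_{g_r}(u)\}-\omega_{r-1}(u)\big)>1/R.$$
This cannot happen at all $R$ levels, which proves the claim. Counting representatives,
$$\log\mathcal N_2(3\epsilon)\le CVR\log(2R)\le Ve^{C/\epsilon}.$$
Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎
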